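# How Asynchronous Does Federated Learning Stay?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A semi-asynchronous server such as PORT keeps $n$ clients training, aggregates once at least $K$ of them have reported, and waits for any client whose model is $\Omega$ rounds old. One may hope that it delivers $\Omega+1$ times the update throughput of synchronous training. We ask how much of this speedup survives in a long session, and find that the server tends to resynchronize itself: its rounds bunch together like buses on a loop.**

We assume i.i.d. training times and uninterrupted local training. For exponential times and $K\le n/2$, the speedup is within absolute constant factors of $\min\{\Omega+1,\ \ln n,\ 1+\sqrt{(\Omega+1)K\ln n/n}\}$. In the same setting, with $\Omega$ fixed and $n\to\infty$, it rises from $1$ to $\Omega+1$ as $K$ crosses the scale $n/\ln n$, and we compute its exact limit throughout this transition. For Pareto-type times with a finite mean and fixed $\Omega$, no choice $K=o(n)$ gives any asymptotic speedup. In contrast, for every distribution with a finite mean, $K=\lceil n/2\rceil$ is within a factor of 6 of the best schedule that obeys the same staleness bound. These results concern throughput, rather than model accuracy.

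## I. INTRODUCTION

In synchronous federated learning [2], every round lasts as long as its slowest client. Asynchronous servers [3], [4] avoid this delay, but accept updates computed on old models. Su and Li [1] organized the designs between these extremes by two parameters: the *quorum* $K$, which is the minimum number of reports needed for aggregation, and the *staleness bound* $\Omega$. Their mechanism, PORT, ends a round when the quorum has been met and every client at the bound has reported. It then aggregates all the reports it holds.

It is natural to regard $(K,\Omega)$ as a setting that fixes how asynchronous a session is. The mechanism, however, contains a feedback loop. While the server waits for a stale client, many other clients finish, and all their replacements receive the same model. This large cohort is likely to contain another slow client, who stalls the server again $\Omega+1$ rounds later. A small cohort rarely causes a stall, and so tends to remain small. A session may therefore drift into a pattern of one long round followed by $\Omega$ almost empty ones, which is synchronous training in all but name.

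In this paper, we determine when this happens. We measure a server by its *speedup* $S$, the long-run number of updates it aggregates per unit of wall-clock time, relative to the synchronous server. Training times are i.i.d., and clients are never interrupted. We make three contributions.

*First,* for exponential training times, we determine $S$ up to absolute constants for all $n$, all $\Omega\ge1$ and all $K\le n/2$ (Theorem 1). Until it saturates, the speedup grows only as the *square root* of the staleness bound.

*Second,* for exponential times, fixed $\Omega$ and $K\le n/2$, we solve the transition exactly (Theorem 2). If $6K\ln n/(\pi^2n)\to\lambda\in(0,\infty)$, then in the limit each round aggregates either almost all or almost none of the $n$ clients. The number $k$ of large rounds among $\Omega+1$ consecutive ones has probability proportional to $\binom{\Omega+1}{k}\lambda^{k-1}/(k-1)!$, and $S$ converges to its mean.

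*Finally,* we consider other distributions. With Pareto-type tails, a finite mean and fixed $\Omega$, every quorum $K=o(n)$ gives $S\le1+o(1)$ (Theorem 3). Waiting for half of the clients is within a factor of 6 of optimal whenever the mean is finite (Theorem 4).

Section II reviews related work, and Section III sets up the model. Section IV analyzes exponential training times, Section V treats other distributions, and Section VI concludes.

## II. PRELIMINARIES AND RELATED WORK

**Quorums and staleness bounds.** Bounded staleness is the basis of the stale synchronous parallel mechanism [5], where staleness counts each worker's own iterations. Zhang and Kwok [6] combined a quorum with a bound counted in server rounds, under the names *partial barrier* and *bounded delay*. PORT [1] and SEAFL [7] use this combination in federated learning, and choose its parameters experimentally.

**Wall-clock analysis.** The closest results are those of Dutta *et al.* [8] (see also [9]), which cover the synchronous server and the server without a staleness bound. Let $H_n=\sum_{l\le n}1/l$. With unit exponential training times, a round takes mean time $H_n$ in the first case and $H_n-H_{n-K}$ in the second. Without a bound, the speedup is thus largest at $K=1$, where it equals $H_n$. Leconte *et al.* [10] and Alahyane *et al.* [11] use queueing networks to analyze heterogeneous clients, for servers that do not wait for stale ones.

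**Bunching and sticky particles.** The feedback loop above resembles the instability of bus schedules found by Newell and Potts [12]. Our limiting distribution is a continuous analogue of the stationary distribution of the generalized exclusion process studied by Derbyshev, Povolotsky and Priezzhev [13]. That model also has a square-root law for its clusters, and a transition to a single cluster. Related sticky Brownian motions have product-form stationary laws [14] and Bethe ansatz solutions [15], [16]. The alternating sum in Section IV-C is modeled on the formulas of Schütz [17] and Priezzhev [18]. The proof of Theorem 4 adapts Graham's list-scheduling argument [19].

**Open challenges.** A finite staleness bound makes the length of a round depend on earlier cohorts, whose sizes depend in turn on earlier round lengths. To our knowledge, the resulting throughput has not been determined before, even in order of magnitude. As we shall see, it reverses the conclusion drawn without a bound: for fixed $\Omega$ and large $n$, the choice $K=1$ gives no speedup.

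## III. DESIGN SPACE AND MOTIVATING OBSERVATIONS

Throughout, $n\ge2$, $1\le K\le n-1$, $\Omega\ge1$, and $m=\Omega+1$.

**Assumption 1** (Protocol). *There are $n$ slots. Round $\tau$ starts at time $t_\tau$, when the server publishes model $\tau$ and sends it to a client in every idle slot. The round ends as soon as at least $K$ reports are waiting and no client is training on model $\tau-\Omega$. All waiting reports are then aggregated. Training times are i.i.d. copies of a positive variable $X$ with a finite mean, and all other operations take no time.*

This is the rule in Section IV-B of [1] with urgent notifications turned off. The simulator described in Section V-A of [1] extracts only the fastest and the stale reports; we do not analyze that variant. Aggregation weights play no role in the timing.

**Definition 1** (Speedup). *Let $\mathcal T_N$ be the first time at which at least $N$ updates have been aggregated, and let $M_n$ be the maximum of $n$ copies of $X$. The speedup is $S=\frac{\mathbb EM_n}{n}\lim_{N\to\infty}N/\mathbb E\mathcal T_N$.*

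Let $c_\tau$ be the number of updates aggregated at $t_\tau$. A round that aggregates all $n$ slots is *full*, and the system starts afresh after it. In Theorems 1–3, the cycles between full rounds have finite means. By the renewal-reward theorem, the limit in Definition 1 is then the mean number of updates in a cycle divided by its mean duration.

The rest of this section and all of Section IV use the following assumption.

**Assumption 2** (Exponential times). *$X$ is exponential with mean 1, and $K\le n/2$.*

We write $H=H_n$, $H_0=0$, $\zeta=\pi^2/6$, and

$$\epsilon=H_n-H_{n-K},\qquad \frac Kn\le\epsilon\le 2\ln2\cdot\frac Kn\le\ln 2 .$$

**A recursion for the rounds.** Give each slot a Poisson clock of rate 1. A training client finishes at the next ring of its slot, and rings of idle slots are ignored. Let $\mathcal F_t$ be the history up to time $t$. Let $R(s,t)$ count the slots that are silent during $(s,t]$, and define

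$$Q(s)=\inf\{t:R(s,t)\le n-K\},\qquad C(s)=\inf\{t:R(s,t)=0\}.$$

For $t\ge t_j$, exactly $R(t_j,t)$ clients are training on model $j$ or an older one. Hence

$$t_{\tau+1}=\max\{Q(t_\tau),\ C(t_{\tau+1-m})\}.\tag{1}$$

Since $C$ is nondecreasing and $Q\le C$, we have $t_{\tau+1}\le C(t_\tau)\le t_{\tau+m}$.

After a stopping time $s$, the process $R(s,\cdot)$ spends time $\xi_l/l$ at level $l$, where the $\xi_l$ are independent unit exponentials. The slots first ring in an independent, uniformly random order. In particular, $C(s)-s$ has mean $H$. The *quorum time* $q_\tau=Q(t_\tau)-t_\tau$ is independent of $\mathcal F_{t_\tau}$, with mean $\epsilon$ and second moment at most $2\epsilon^2$.

The vector $(R(t_{\tau-i},t_\tau))_{1\le i<m}$ is a finite Markov chain. A full round is reachable from every state, because one client may be slow enough to reach the bound and then report last. The chain therefore has a unique stationary law. We work in the stationary regime, with rounds indexed by $\mathbb Z$, and set

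$$p=\mathbb Ec_\tau/n,\qquad T=\mathbb E(t_{\tau+1}-t_\tau),\qquad\text{so that}\qquad S=Hp/T.$$

**Rounds as buses.** Equation (1) describes $m$ buses on a loop. A bus leaves the depot at $t_j$, returns at $C(t_j)$, and leaves again at $t_{j+m}$. For $i\le j$, define

$$I_{ij}=\mathbf 1\{C(t_i)=C(t_j)\},\qquad W_j=t_{j+m}-C(t_j),\qquad G_j=H-H_{n-c_j}.$$

Here $I_{ij}$ records whether two buses return together, $W_j$ is the wait at the depot, and $G_j$ measures the gap between consecutive departures. Let $W=\mathbb EW_j$. Note that $I_{ij}=\prod_{i<l\le j}I_{l-1,l}$, and that $I_{ij}=0$ if $j-i\ge m$.

**Lemma 1.** *(a) For a stopping time $s$, the process $t+H_{R(s,t)}$ is a martingale on $[s,C(s)]$, whose total increment has variance at most $\zeta$.*

*(b) $\mathbb E[I_{ij}\mid\mathcal F_{t_j}]=R(t_i,t_j)/n$. In particular, $\mathbb P(I_{j-1,j}=0)=p$.*

*(c) $\mathbb EG_j=T$, $\ mT=H+W$, $\ p\le T$, and $1\le S\le\min\{m,H\}$.*

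*Proof.* The process in (a) equals $\mathbb E[C(s)\mid\mathcal F_t]$, and $C(s)-s$ has variance $\sum_{l\le n}l^{-2}$. For (b), $I_{ij}=1$ exactly when the last slot to ring after $t_j$ was silent during $(t_i,t_j]$. Moreover, $R(t_{j-1},t_j)=n-c_j$.

For (c), stopping the martingale with $s=t_{j-1}$ at $t_j$ gives $\mathbb EG_j=T$. Taking means in $t_{j+m}-t_j=C(t_j)-t_j+W_j$ gives $mT=H+W$, and hence $S\le m$. Convexity of $c\mapsto H-H_{n-c}$ gives $c_j/n\le G_j\le Hc_j/n$, so $p\le T\le Hp$. ∎

Buses that return together must leave one quorum time apart. This is the only force that separates them.

**Lemma 2.** *Let $\widetilde W_j=\sum_{j-m<i<j}I_{ij}\,q_{i+m}$, and let $j^*$ be the least $i$ with $I_{ij}=1$. Then*

$$W_j=W_{j^*}+\widetilde W_j,\qquad W_j\le\sum_{\tau=j}^{j+m-1}q_\tau,\qquad p\ge\frac{\epsilon}{\epsilon+2W}.$$

*Proof.* If $I_{j-1,j}=1$, then $C(t_j)\le t_{j+m-1}$, so (1) gives $W_j=W_{j-1}+q_{j+m-1}$. Iterating proves the identity. If $j\le\tau<j+m$ and $t_{\tau+1}>C(t_j)$, then (1) shows that round $\tau$ has length $q_\tau$. This proves the upper bound on $W_j$.

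The indicator $I_{ij}$ is known by time $t_{i+m}$, so it is independent of $q_{i+m}$. Thus $W\ge\epsilon\,\mathbb E(j-j^*)$. The event $j-j^*=l$ implies $I_{j-l-1,j-l}=0$, and so has probability at most $p$. Adding an independent uniform variable on $[0,1]$ to $j-j^*$ gives a nonnegative variable with density at most $p$. Its mean is at least $1/(2p)$. Hence $W\ge\epsilon(1/p-1)/2$. ∎

## IV. RESYNCHRONIZATION: ANALYSIS

### A. The Square-Root Law

Lemma 2 shows that heavy bunching forces long waits at the depot. The next lemma limits these waits, which yields a lower bound on $S$.

**Lemma 3.** *If $T\ge4\epsilon$, then $W\le5\sqrt{\epsilon/T}$.*

*Proof.* Fix $0<\theta\le1/2$. Let $a=\mathbb Ee^{\theta q_0}$ and $b=\mathbb Ee^{\theta(C(t_0)-t_0)}$. Both are products of factors $(1-\theta/l)^{-1}$. Therefore $a\le(1-\theta\epsilon)^{-1}\le1+2\theta\epsilon$ and $\ln b\le\theta H+\zeta\theta^2$.

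Since $C(t_{\tau-m-1})\le t_{\tau-1}$, Eq. (1) gives

$$e^{\theta t_\tau}-e^{\theta t_{\tau-1}}\le\big(e^{\theta Q(t_{\tau-1})}-e^{\theta t_{\tau-1}}\big)+\big(e^{\theta C(t_{\tau-m})}-e^{\theta C(t_{\tau-m-1})}\big).$$

Let $u_\tau=\mathbb Ee^{\theta(t_\tau-t_0)}\le b^\tau$, and put $v_0=1$ and $v_\tau=u_\tau-u_{\tau-1}$. For $\tau>m$, we obtain

$$v_\tau\le(a-1)\sum_{0\le i<\tau}v_i+b\,v_{\tau-m}.$$

Suppose that $x>0$ satisfies $(a-1)/(e^x-1)+be^{-mx}\le1$. Induction gives $v_\tau=O(e^{x\tau})$, while Jensen's inequality gives $u_\tau\ge e^{\theta T\tau}$. Hence $x\ge\theta T$. Letting $x$ increase to $\theta T$ and using $mT=H+W$, we conclude that

$$1\le 2\epsilon/T+\exp(\zeta\theta^2-\theta W).$$

Since $2\epsilon/T\le1/2$, this implies $\theta W\le\zeta\theta^2+3\epsilon/T$. Now take $\theta=\sqrt{\epsilon/T}$. ∎

For the upper bound on $S$, we show that random fluctuations keep closing the gaps that the quorum opens.

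**Lemma 4.** *For $0<\theta\le1$,* $\ \mathbb E\big[e^{-\theta G_j}\,\tfrac{c_j}{n}\,\mathbf 1\{c_j<n\}\big]\le280\,\epsilon/\theta$.

*Proof.* Let $s=C(t_{j-1})\ge t_j$, and define

$$r=n-c_j,\qquad r'=R(t_j,s),\qquad G'=H_{r'},\qquad G''=H-H_{R(s,C(t_j))}.$$

By Lemma 1(a), $\mathbb E[G'\mid\mathcal F_{t_j}]=G_j$ and $\mathbb E[G''\mid\mathcal F_s]=G'$.

The round ending at $t_{j+m}$ either has $G_{j+m}=\epsilon$, or starts no earlier than $s$ and ends at $C(t_j)$. Thus $G_{j+m}\le\max\{\epsilon,G''\}$. Let $\phi(x)=1-e^{-\theta x}$. Stationarity and Jensen's inequality give

$$\mathbb E[\phi(G_j)-\phi(G')]\le\theta\epsilon.\tag{2}$$

We claim that, when $r\ge1$,

$$\mathbb P\big(|G'-G_j|\ge\tfrac12\ \big|\ \mathcal F_{t_j}\big)\ge\frac{c_j}{21n}.\tag{3}$$

If $G_j\le1/2$, the event $r'\ge1$ suffices, and it has probability $c_j/n$.

If $G_j>1/2$, let $k=\lceil n/(e^3r)\rceil$. The event $r'<k$ occurs when one of the last $k$ slots to ring after $t_j$ is among the $r$ slots silent during $(t_{j-1},t_j]$. Its probability is at least $1-(1-r/n)^k\ge1-\exp(-e^{-3})>1/21$. On this event, $G'=0$ if $k=1$, and otherwise $G'\le1+\ln(k-1)\le\ln(n/r)-2$. Since $G_j\ge\ln\frac{n+1}{r+1}\ge\ln(n/r)-\ln2$, the claim follows.

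At distance at least $1/2$ from $G_j$, the function $\phi$ lies below its tangent at $G_j$ by at least $\theta^2e^{-\theta G_j}/(8\sqrt e)$. The tangent term has conditional mean zero. Combining (2) and (3) proves the lemma, since $21\cdot8\sqrt e<280$. ∎

**Theorem 1** (Square-root law). *Under Assumptions 1 and 2, let $\Lambda=\sqrt{m\epsilon H}$. Then*

$$\max\Big\{1,\ \tfrac1{20}\min\{m,H,\Lambda\}\Big\}\ \le\ S\ \le\ \min\{m,\ H,\ 1+34\Lambda\}.$$

*Consequently, $S$ is within absolute constant factors of $\min\{m,\ \ln n,\ 1+\sqrt{mK\ln n/n}\}$.*

*Proof.* By Lemma 1(c), only the bounds involving $\Lambda$ remain.

First, we have $\mathbb P(c_j=n)\le T/H$ and $\mathbb E(1-e^{-\theta G_j})\le\theta T$. With Lemma 4, these give

$$p\le T/H+280\epsilon/\theta+\theta T.$$

If $280\epsilon\le T$, take $\theta=\sqrt{280\epsilon/T}$. Otherwise use $p\le T\le\sqrt{280\epsilon T}$. In both cases $p\le T/H+34\sqrt{\epsilon T}$. Since $T\ge H/m$, we obtain $S\le1+34\Lambda$.

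Second, if $T<4\epsilon$, then $p\ge K/n$ gives $S\ge H/(8\ln2)\ge H/6$.

Finally, suppose that $T\ge4\epsilon$. Lemma 3 gives $W\le5/2$, so $T\le8H/(3m)$ because $H\ge3/2$. By Lemmas 2 and 3,

$$\frac1S=\frac{T}{Hp}\le\frac{T+10\sqrt{T/\epsilon}}{H}\le\frac3m+\frac{17}{\Lambda}.\qquad∎$$

### B. The Exact Transition

We now fix $m$ and let $n\to\infty$. Constants in $O(\cdot)$ may depend on $m$ and on the test function in use.

**Theorem 2** (Exact limit). *Under Assumptions 1 and 2, fix $m$ and suppose that $6K\ln n/(\pi^2n)\to\lambda\in[0,\infty]$. If $\lambda=0$, then $S\to1$. If $\lambda=\infty$, then $S\to m$.*

*If $0<\lambda<\infty$, the stationary vector $(c_1,\dots,c_m)/n$ converges in law to the indicator of a random nonempty set $A\subseteq\{1,\dots,m\}$, with $\mathbb P(A)$ proportional to $\lambda^{|A|-1}/(|A|-1)!$. Moreover,*

$$S\ \longrightarrow\ \frac{\sum_{k=1}^m k\binom mk\lambda^{k-1}/(k-1)!}{\sum_{k=1}^m\binom mk\lambda^{k-1}/(k-1)!}.\tag{4}$$

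**Positions on the loop.** We extend vectors $y\in\mathbb R^m$ to all integer indices by $y_{j+m}=y_j+1$, and identify vectors that differ by a common translation. The gaps $d_j=y_j-y_{j-1}$ are $m$-periodic and sum to 1 over a period. Let $\Sigma$ be the simplex on which they are all nonnegative. A *test function* is a smooth, translation-invariant function on $\mathbb R^m$. We write $\partial_j=\partial_{j+m}$ for its derivative in $y_j$.

Call the index $j$ *live* during $[t_j,t_{j+m})$. For live $j$, let $r_j=R(t_j,t)$ and $Z_j(t)=t+H_{r_j}$. Exactly $m$ consecutive indices are live at any time, and we extend to the others by $Z_{j+m}=Z_j+H$. The two definitions agree when $j+m$ replaces $j$, because $r_j=0$ and $r_{j+m}=n$ at that moment. Then $y(t)=Z(t)/H$ lies in $\Sigma$, and $d_j(y(t_j))=G_j/H$.

**Lemma 5** (Balance identity). *Let $\gamma_{jj}=1/2$, and $\gamma_{ij}=1$ for $i<j$. For every test function $f$, with derivatives evaluated at $y(t)$,*

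$$\sum_{j=1}^m\mathbb E\bigg[H\int_{C(t_j)}^{t_{j+m}}\partial_jf\,dt+\sum_{j-m<i\le j}\gamma_{ij}\int_{t_j}^{\max\{t_j,C(t_i)\}}\frac{\partial_i\partial_jf}{r_j}\,dt\bigg]=O(1/H).\tag{5}$$

*Proof.* The value $f(y(t))$ changes only at rings. A live coordinate with $r_j>0$ drops by $1/(Hr_j)$ at rate $r_j$. Two live coordinates $i<j$ drop together at rate $r_i$. By Taylor's formula and $\sum_{j=1}^m\partial_jf=0$, the drift of $f(y(t))$ is

$$\frac1H\sum_{j:\,r_j=0}\partial_jf+\frac1{H^2}\sum_{i\le j:\,r_i>0}\gamma_{ij}\frac{\partial_i\partial_jf}{r_j}+O\Big(H^{-3}\sum_{j:\,r_j>0}r_j^{-2}\Big),$$

where all indices are live. Its integral over $[t_0,t_m]$ has mean zero, since $y(t_0)$ and $y(t_m)$ have the same law.

Shifting both $j$ and the round index by $m$ preserves the mean of each term. We may therefore integrate the terms indexed by $j=1,\dots,m$ over their lifetimes $[t_j,t_{j+m})$ instead. Over a lifetime, $r_j^{-2}\mathbf 1\{r_j>0\}$ has mean integral $\sum_{l\le n}l^{-3}=O(1)$. Multiplying by $H^2$ proves (5). ∎

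The limit of (5) will involve the operator

$$Lf=\frac12\sum_{j=1}^m\partial_j^2f+\sum_{j=1}^m\ \sum_{j-m<i<j}\mathbf 1\{y_i=y_j\}\,\partial_j(\partial_i+\lambda)f.$$

For nonempty $A\subseteq\{1,\dots,m\}$, let $\Sigma_A$ be the face on which exactly the gaps in $A$ are positive. Equip it with Lebesgue measure in any $|A|-1$ of these gaps, which has total mass $1/(|A|-1)!$. Let $\mu_\lambda$ be the probability measure proportional to the sum of these measures with weights $\lambda^{|A|-1}$.

**Lemma 6** (Uniqueness). *For $0<\lambda<\infty$, $\mu_\lambda$ is the only probability measure $\mu$ on $\Sigma$ such that $\int Lf\,d\mu=0$ for every test function $f$.*

We prove this lemma in Section IV-C.

*Proof of Theorem 2.* The case $\lambda=0$ follows from Theorem 1. For the other cases, put

$$V_{ij}=\int_{t_j}^{\max\{t_j,C(t_i)\}}\frac{dt}{r_j}.$$

Then $V_{ij}\le V_{jj}=\sum_{l\le n}\xi_l/l^2$, which is bounded in $L^2$.

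*The case $\lambda=\infty$.* During $[C(t_j),t_{j+m})$, we have $Z_j-Z_{j-1}\le\epsilon$. Indeed, this gap is zero if $j-1$ is live. Otherwise $j$ is the oldest live index, so the server is waiting only for the quorum, and the gap is $H-H_{r_{j+m-1}}<\epsilon$. For large $n$, we therefore have $d_j\le1/(2m)$ during this interval. Apply (5) to

$$f(y)=\frac1m\sum_{j=1}^my_j-\frac1\beta\ln\sum_{j=1}^me^{\beta(y_j-j/m)},\qquad\beta=2m\ln(2m).$$

When $d_j\le1/(2m)$, we have $\partial_jf\ge1/m-e^{\beta(d_j-1/m)}\ge1/(2m)$. Thus (5) gives $HW=O(1)$. Since $\epsilon H\to\infty$, Lemma 2 gives $p\to1$, and $S=mpH/(H+W)\to m$.

*The case $0<\lambda<\infty$.* Now $\epsilon H\to\zeta\lambda$. Let $y^0=y(t_0)$, and pass to a subsequence along which its law converges to some $\mu$ on $\Sigma$. We take the limit of (5) in four steps.

*First, positions move slowly.* Over $[t_{-m},t_{2m}]$, each $Z_j$ consists of a bounded number of martingale pieces from Lemma 1(a), and waits at the depot. The waits have $L^2$ norm $O(\epsilon)$ by Lemma 2. By Doob's inequality, $\sup_t\|y(t)-y^0\|$ over this interval is $O(1/H)$ in $L^2$. Since $HW_j$ and $V_{ij}$ are bounded in $L^2$, the Cauchy–Schwarz inequality turns (5) into

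$$\sum_{j=1}^m\mathbb E\Big[HW_j\,\partial_jf(y^0)+\sum_{j-m<i\le j}\gamma_{ij}V_{ij}\,\partial_i\partial_jf(y^0)\Big]\to0.\tag{6}$$

*Second, buses return together when their positions coincide.* Fix $0<\eta<1/2$. For large $n$, Lemma 1(b) and Lemma 4 with $\theta=1/(\eta H)$ give

$$\mathbb P(I_{j-1,j}=0,\ G_j\le\eta H)\le280e\,\epsilon\eta H=O(\eta).$$

Since $1-c_j/n\le e^{-G_j}$, we also have $\mathbb P(I_{j-1,j}=1,\ G_j>\eta H)\le e^{-\eta H}$. By the first step, $G_j/H-d_j(y^0)\to0$ in probability for $-m<j\le m$. Hence, for these $j$,

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(I_{j-1,j}\ne\mathbf 1\{d_j(y^0)\le\eta\}\big)=0.\tag{7}$$

Let $\eta\to0$ through values that are not atoms of any gap under $\mu$. It follows that $y^0$ and the indicators $I_{ij}$ in the range of (6) converge jointly in law to $y\sim\mu$ and $\mathbf 1\{y_i=y_j\}$.

For $1\le j\le m$, let $x_{ij}=R(t_i,t_j)/n=\mathbb E[I_{ij}\mid\mathcal F_{t_j}]$. By (7), $I_{ij}$ is approximated in $L^2$ by $\mathcal F_{t_0}$-measurable variables. Conditional expectation is the best $L^2$ approximation, so

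$$\mathbb E[x_{ij}(1-x_{ij})]=\mathbb E(I_{ij}-x_{ij})^2\to0.\tag{8}$$

*Third, we identify the second-order terms.* We have $\mathbb E[V_{ij}\mid\mathcal F_{t_j}]=\sum_{l\le n}P_l/l^2$. Here $P_l$ is the conditional probability that one of the last $l$ slots to ring after $t_j$ was silent during $(t_i,t_j]$. It satisfies $x_{ij}\le P_l\le\min\{1,lx_{ij}\}$. By (8), $\mathbb E[V_{ij}\mid\mathcal F_{t_j}]-\zeta x_{ij}\to0$ in $L^1$. We may thus replace $V_{ij}$ by $\zeta I_{ij}$ in (6).

*Finally, we identify the first-order terms.* By Lemma 2, $W_j\ne\widetilde W_j$ requires some $i\in(j-m,j]$ with $I_{i-1,i}=0$ and $W_i>0$. For such an $i$, Eq. (1) gives

$$0<C(t_i)-C(t_{i-1})<W_{i-1}+q_{i+m-1}.$$

The right side has mean at most $(m+1)\epsilon$. Given $\mathcal F_{C(t_{i-1})}$, the middle term, when positive, is the maximum of at least one unit exponential. Comparing both with $\sqrt\epsilon$ shows that this event has probability $O(\sqrt\epsilon)$. By the Cauchy–Schwarz inequality, $H\,\mathbb E|W_j-\widetilde W_j|\to0$.

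Each $q_{i+m}$ in $\widetilde W_j$ is independent of $(I_{ij},y^0)$. We may therefore replace $HW_j$ by $\zeta\lambda\sum_{j-m<i<j}I_{ij}$ in (6).

The limit of (6) is now $\zeta\int Lf\,d\mu=0$. By Lemma 6, every subsequential limit is $\mu_\lambda$. By (8), $c_j/n-(1-I_{j-1,j})\to0$ in probability, which gives the stated law of $A$. Thus $mp\to\mathbb E|A|$. Since $W\le m\epsilon$, we have $S=mpH/(H+W)\to\mathbb E|A|$, which is (4). ∎

### C. Identifying the Limit

*Proof of Lemma 6.* Let $D_j$ denote differentiation in the gap $d_j$, so that $\partial_j=D_j-D_{j+1}$. Only differences of the $D_j$ will occur. On the face $\Sigma_A$, let $j^+$ and $j^-$ be the next and previous elements of $A$ around the cycle, and put $B_j=D_j-D_{j^+}$. Grouping equal coordinates gives

$$L=\frac12\sum_{j\in A}B_j^2+\lambda\sum_{j\notin A}B_j\qquad\text{on }\Sigma_A.\tag{9}$$

Consequently, $L(fh)=fLh+hLf+\Gamma(f,h)$, where $\Gamma(f,h)=\sum_{j\in A}B_jf\,B_jh$.

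*First, $\mu_\lambda$ is a solution.* Write $\int_A$ for the Lebesgue integral over $\Sigma_A$. If $|A|\ge2$ and $j\in A$, then $\int_AB_jh=\int_{A\setminus j^+}h-\int_{A\setminus j}h$. Therefore

$$\frac12\int_A\sum_{j\in A}B_j^2f=\sum_{j\in A}\int_{A\setminus j}\Big[\tfrac12(D_{j^-}-D_{j^+})f-(D_j-D_{j^+})f\Big].$$

The terms with $D_{j^-}-D_{j^+}$ vanish if $|A|=2$. If $|A|\ge3$, they integrate to $\frac12\big(\int_{A\setminus\{j,j^+\}}f-\int_{A\setminus\{j^-,j\}}f\big)$, whose sum over $j$ is zero. After multiplication by $\lambda^{|A|-1}$ and summation over $A$, the remaining terms cancel the first-order terms of (9). For $|A|=1$, the second-order part is zero. Thus $\int Lf\,d\mu_\lambda=0$.

*Second, any solution $\mu$ has a smooth density in the interior.* We use a reflection principle. Define signed measures on $\mathbb R$ by

$$\kappa_0=\delta_0,\qquad\kappa_1=\delta_0-\lambda e^{-\lambda s}\mathbf 1_{s>0}\,ds,\qquad\kappa_{-1}=\delta_0-\lambda\mathbf 1_{s<0}\,ds.$$

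For $a\ge2$, let $\kappa_{\pm a}$ be the $a$-fold convolution of $\kappa_{\pm1}$. Then $\kappa_a$ is supported on $s\ge0$ if $a\ge0$, and on $s\le0$ if $a\le0$. As distributions,

$$\kappa_{a+1}'+\lambda\kappa_{a+1}=\kappa_a'\qquad(a\in\mathbb Z).\tag{10}$$

This is immediate for $a=0$ and $a=-1$, and follows for other $a$ by convolution.

Let $\sigma$ range over the bijections of $\mathbb Z$ with $\sigma(k+m)=\sigma(k)+m$ and $\sum_{k=1}^ma_k=0$, where $a_k=k-\sigma(k)$. Let $\operatorname{sgn}\sigma$ be the sign of the permutation induced modulo $m$. For a test function $g$ with compact support modulo translations, define

$$\mathcal Eg(y)=\sum_\sigma\operatorname{sgn}\sigma\int g\big(y_{\sigma(1)}-s_1,\dots,y_{\sigma(m)}-s_m\big)\prod_{k=1}^m\kappa_{a_k}(ds_k).$$

For bounded $y$, the $k$-th argument of $g$ is $-(a_k/m+s_k)+O(1)$. The numbers $a_k$ and $s_k$ never have opposite signs, $s_k=0$ when $a_k=0$, and $\sum a_k=0$. The largest and smallest arguments therefore differ by at least $\max_k(|a_k|/m+|s_k|)-O(1)$. So only finitely many $\sigma$ and a bounded set of $s$ contribute. It follows that $\mathcal Eg$ is a test function that depends continuously on $g$, and that $\mathcal E$ commutes with $\Delta=\sum_j\partial_j^2$. We need two further properties.

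(i) *If $g$ is supported in the interior of $\Sigma$, then $\mathcal Eg=g$ on $\Sigma$.* For $\sigma$ other than the identity, there is a $k$ with $a_k<0\le a_{k+1}$. Then $\sigma(k)\ge\sigma(k+1)$ and $s_k\le0\le s_{k+1}$, with $s$ extended periodically. For $y\in\Sigma$, argument $k$ is at least argument $k+1$, so $g$ vanishes.

(ii) *For $i<j<i+m$, $\ \partial_j(\partial_i+\lambda)\mathcal Eg=0$ wherever $y_i=\dots=y_j$.* Suppose first that $j=i+1$. Pair $\sigma$ with the bijection obtained by exchanging the values $i$ and $i+1$ periodically. Let $k=\sigma^{-1}(i)$ and $l=\sigma^{-1}(i+1)$. After we apply $\partial_{i+1}(\partial_i+\lambda)$ and use (10), both terms have the kernel $\kappa'_{k-i-1}$ in argument $k$ and $\kappa'_{l-i-1}$ in argument $l$. Their signs are opposite, so they cancel when $y_i=y_{i+1}$.

For $j\ge i+2$, use induction on $j-i$ and the identity

$$\lambda\,\partial_j(\partial_i+\lambda)=(\partial_i+\lambda)\big[\partial_j(\partial_{j-1}+\lambda)\big]-\partial_j\big[\partial_{j-1}(\partial_i+\lambda)\big].$$

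Applied to $\mathcal Eg$, the first bracket vanishes on $\{y_{j-1}=y_j\}$, to which $\partial_i$ is tangent. The second vanishes on $\{y_i=\dots=y_{j-1}\}$, to which $\partial_j$ is tangent. This proves (ii).

By (ii), $L\mathcal Eg=\frac12\mathcal E\Delta g$ on $\Sigma$. Hence the distribution $g\mapsto\int\mathcal Eg\,d\mu$, defined on $\mathbb R^m$ modulo translations, annihilates every $\Delta g$. Weyl's lemma states that such a distribution is a smooth function. By (i), there is a test function $\rho$ such that $\nu=\mu-\rho\mu_\lambda$ vanishes in the interior of $\Sigma$.

*Third, $\nu$ vanishes on every face.* Suppose that it vanishes on $\Sigma_{A'}$ for all $A'\supsetneq A$, and choose $j\notin A$. Let $\chi$ be a test function supported where all gaps in $A$ are positive. Let $\psi$ be smooth and compactly supported, with $\psi(0)=0$ and $\psi'(0)=1$. Put $f_\eta=\eta\,\psi(d_j/\eta)\chi$.

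By (9), $Lf_\eta=\lambda\chi$ on $\Sigma_A$. Using $\int Lf_\eta\,d\mu=0$ and $\int L(\rho f_\eta)\,d\mu_\lambda=0$, we obtain

$$\lambda\int\chi\,d\nu=\int Lf_\eta\,d\nu=\int\big[f_\eta L\rho+\Gamma(f_\eta,\rho)\big]\,d\mu_\lambda.$$

The last integrand is bounded uniformly in $\eta\le1$. It is zero where $d_j=0$, because $\Gamma$ involves only derivatives along the face. Where $d_j>0$, it tends to zero with $\eta$. Thus $\int\chi\,d\nu=0$. Downward induction on $A$ gives $\mu=\rho\mu_\lambda$.

*Finally, $\rho$ is constant.* Since both measures are solutions,

$$0=\int L\rho\,d\mu=\int\rho L\rho\,d\mu_\lambda=-\frac12\int\Gamma(\rho,\rho)\,d\mu_\lambda.$$

The gradient of $\rho$ therefore vanishes in the interior of $\Sigma$, and $\mu=\mu_\lambda$. ∎

Theorems 1 and 2 lead to two observations about the design space under exponential training times.

**The staleness bound $\Omega$.** With a small quorum, staleness is an expensive way to gain throughput. A speedup $s\ge2$ requires $\Omega+1$ to be at least of order $s^2n/(K\ln n)$. For $\Omega=10$, the limit (4) is about $1.42$, $3.13$ and $6.83$ at $\lambda=0.1$, $1$ and $10$, against a ceiling of 11.

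**The quorum $K$.** For fixed $\Omega$, a vanishing fraction of the clients is enough to prevent bunching, provided that it is much larger than $1/\ln n$. The server then approaches the full speedup $\Omega+1$, even though the quorums in $\Omega+1$ rounds add up to only $o(n)$ updates. The remaining updates arrive while it waits for stale clients.

## V. HEAVY TAILS AND THE CHOICE OF QUORUM

### A. Small Quorums Under Heavy Tails

PORT was motivated by heavy-tailed client speeds [1]. For such distributions, a vanishing fraction of the clients is no longer enough.

**Theorem 3** (Collapse under heavy tails). *Under Assumption 1, suppose that $X$ has a continuous distribution, and that for some $\gamma>0$, $\ \mathbb P(X>2x)\ge\gamma\,\mathbb P(X>x)$ for all $x\ge0$. If $m$ is fixed and $K=o(n)$, then $\limsup_{n\to\infty}S\le1$.*

The hypotheses hold for every Pareto distribution with a finite mean.

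*Proof.* We call each client's training run a *job*, and number jobs in order of dispatch.

*First, a full round is never far away.* Start at any $t_\tau$, and renumber the jobs dispatched from then on as $1,2,\dots$. Their durations are independent of the past. Choose $x$ with $\mathbb P(X>x)=1/n$. Consider the event that exactly one of the first $(2m+1)n$ jobs exceeds $x$, that its index lies in $(mn,(m+1)n]$, and that it exceeds $mx$. This event has probability at least $\gamma^m4^{-(2m+1)}$.

Each round dispatches at most $n$ jobs, and any $m$ consecutive rounds dispatch at least $n$. The long job therefore starts at some $t_\nu$ with $\tau+m\le\nu\le\tau+m(m+1)$. By then, all jobs dispatched before $t_\tau$ have ended. Every other job present in rounds $\nu,\dots,\nu+m-1$ has index at most $(2m+1)n$, and so lasts at most $x$.

Since $K\le n-1$, each of the rounds $\nu,\dots,\nu+m-2$ lasts at most $x$. Round $\nu+m-1$ waits for the long job, which finishes after all the others, so this round is full. Hence the expected number of rounds until a full one is $O(1)$, uniformly in $n$ and in the past. A cycle lasts no longer than the sum of its jobs, so its mean duration is finite by Wald's identity.

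*Second, a cycle almost always ends after $m$ rounds.* Start a cycle at $t_0=0$ with $n$ fresh jobs, and let $M$ be their maximum. The first $m-1$ rounds each aggregate exactly $K$ updates. Now choose $x$ with $\mathbb P(X>x)=(nK)^{-1/2}$. With probability tending to 1, all of the following hold:

- At least $(m-1)K$ of the initial jobs last at most $x$.
- The next $(m-1)K$ jobs all last at most $x$. This fails with probability at most $m\sqrt{K/n}$.
- $M>2x$. This fails with probability at most $\exp(-\gamma\sqrt{n/K})$.

In that case $t_{m-1}\le x$, and the new jobs all end by time $2x$. Round $m-1$ then ends at time $M$ and is full.

Together, the two steps bound the mean number of updates in a cycle by $n+(m-1)K+o(1)\cdot O(n)=n(1+o(1))$. The mean duration of a cycle is at least $\mathbb EM_n$, which proves the theorem. ∎

### B. Waiting for Half of the Clients

We now compare the server with an arbitrary *schedule* on $n$ slots. A schedule chooses when to aggregate and publish, and may know all training times in advance. It dispatches jobs only when publishing, and the $i$-th dispatched job lasts $X_i$. It never interrupts a job, and never publishes model $\tau+m$ while a client is training on model $\tau$.

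**Theorem 4** (A distribution-free quorum). *Under Assumption 1, let $K=\lceil n/2\rceil$. For every $n$ and $m$, and every schedule with aggregation times $\mathcal T_N^*$,*

$$\limsup_{N\to\infty}\frac{\mathbb E\mathcal T_N}{N}\le\frac{2\,\mathbb EX}{n}+\frac{2\,\mathbb EM_{mn}}{mn}\le6\liminf_{N\to\infty}\frac{\mathbb E\mathcal T^*_N}{N}.$$

*Proof.* While the quorum is unmet, more than $n/2$ clients are training. The total such time before $\mathcal T_N$ is at most $\frac2n\sum_{i\le N+n}X_i$.

At all other times, the server is waiting for a stale client. Divide the rounds into groups of $m$, of which at most $2N/(mn)+1$ are needed. In the group starting at $t_\tau$, the server waits only for jobs dispatched at $t_{\tau-m+1},\dots,t_\tau$. Its total wait is at most the longest of these jobs. They are among the first $mn$ jobs dispatched from $t_{\tau-m+1}$ on, so the mean wait is at most $\mathbb EM_{mn}$. This proves the first inequality.

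Under any schedule, job $i+mn$ is dispatched at least $m$ publications after job $i$, and hence after job $i$ has ended. The first $N-mn$ jobs thus end by $\mathcal T_N^*$, which gives $\liminf\mathbb E\mathcal T_N^*/N\ge\mathbb EX/n$.

Next, split these jobs into consecutive blocks of $mn$. The longest jobs of the even blocks do not overlap in time, and neither do those of the odd blocks. Hence $\liminf\mathbb E\mathcal T_N^*/N\ge\mathbb EM_{mn}/(2mn)$. Adding twice the first lower bound to four times the second completes the proof. ∎

For a Pareto distribution with tail index $\alpha>1$, the mean $\mathbb EM_n$ is asymptotic to a constant times $n^{1/\alpha}$. For fixed $\Omega$ and $n\to\infty$, Theorem 4 then gives a speedup of at least $\frac12(\Omega+1)^{1-1/\alpha}-o(1)$. Theorem 3 shows that all of this gain is lost when $K=o(n)$.

## VI. CONCLUDING REMARKS

A staleness bound limits how asynchronous a session may become, but it does not keep the session asynchronous. Stalls gather clients into large cohorts, and the quorum pushes the rounds apart again. For exponential training times and $K\le n/2$, the balance between these effects gives a square-root law, and for fixed $\Omega$ an exactly solvable transition at $K\asymp n/\ln n$. For Pareto-type times with a finite mean and fixed $\Omega$, a constant fraction of the clients is needed. Half of them suffices, up to a factor of 6, for every distribution with a finite mean.

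Our analysis has limits. The constants in Theorem 1 are not optimized, and Theorem 2 is a limit in which $\ln n$ must be large. Throughput is only one factor in the time to reach a target accuracy, and we have not bounded the other, the progress made per update. Persistent differences in client speed and urgent notifications both fall outside our model, and their effect on resynchronization remains open.

## REFERENCES

[1] N. Su and B. Li, "How Asynchronous can Federated Learning Be?" in *Proc. IEEE/ACM IWQoS*, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-Efficient Learning of Deep Networks from Decentralized Data," in *Proc. AISTATS*, 2017.

[3] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous Federated Optimization," in *Proc. NeurIPS Workshop on Optimization for Machine Learning*, 2020.

[4] J. Nguyen *et al.*, "Federated Learning with Buffered Asynchronous Aggregation," in *Proc. AISTATS*, 2022.

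[5] Q. Ho *et al.*, "More Effective Distributed ML via a Stale Synchronous Parallel Parameter Server," in *Proc. NeurIPS*, 2013.

[6] R. Zhang and J. T. Kwok, "Asynchronous Distributed ADMM for Consensus Optimization," in *Proc. ICML*, 2014.

[7] M. S. Islam, S. Panta, F. Xu, X. Yuan, L. Chen, and N.-F. Tzeng, "SEAFL: Enhancing Efficiency in Semi-Asynchronous Federated Learning through Adaptive Aggregation and Selective Training," arXiv:2503.05755, 2025.

[8] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, "Slow and Stale Gradients Can Win the Race: Error-Runtime Trade-offs in Distributed SGD," in *Proc. AISTATS*, 2018.

[9] R. Hannah and W. Yin, "More Iterations per Second, Same Quality – Why Asynchronous Algorithms may Drastically Outperform Traditional Ones," arXiv:1708.05136, 2017.

[10] L. Leconte, M. Jonckheere, S. Samsonov, and E. Moulines, "Queuing Dynamics of Asynchronous Federated Learning," in *Proc. AISTATS*, 2024.

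[11] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization Trade-offs in Asynchronous Federated Learning: A Stochastic Networks Approach," arXiv:2603.26231, 2026.

[12] G. F. Newell and R. B. Potts, "Maintaining a Bus Schedule," in *Proc. 2nd Australian Road Research Board Conference*, 1964.

[13] A. E. Derbyshev, A. M. Povolotsky, and V. B. Priezzhev, "Emergence of Jams in the Generalized Totally Asymmetric Simple Exclusion Process," *Physical Review E*, vol. 91, 2015.

[14] M. Z. Rácz and M. Shkolnikov, "Multidimensional Sticky Brownian Motions as Limits of Exclusion Processes," *Annals of Applied Probability*, vol. 25, 2015.

[15] G. Barraquand and M. Rychnovsky, "Large Deviations for Sticky Brownian Motions," *Electronic Journal of Probability*, vol. 25, 2020.

[16] D. Brockington and J. Warren, "The Bethe Ansatz for Sticky Brownian Motions," arXiv:2104.06482, 2021.

[17] G. M. Schütz, "Exact Solution of the Master Equation for the Asymmetric Exclusion Process," *Journal of Statistical Physics*, vol. 88, 1997.

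[18] V. B. Priezzhev, "Exact Nonstationary Probabilities in the Asymmetric Exclusion Process on a Ring," *Physical Review Letters*, vol. 91, 2003.

[19] R. L. Graham, "Bounds for Certain Multiprocessing Anomalies," *Bell System Technical Journal*, vol. 45, 1966.
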